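# On the Computational Tractability of All Three Shapley Values under Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzouk, Bassan, Katz and de la Higuera proved that Interventional and Baseline SHAP of a weighted automaton are computable in polynomial time under hidden Markov models (HMMs). The third variant, Conditional SHAP, has been regarded as intractable even with two hidden states. We extend their theorem to this variant. If the observation matrices of the HMM have rank at most $\rho$, a deterministic algorithm computes Conditional SHAP to $b$ bits in time $(N+b)^{O(\rho)}$, where $N$ is the input length. The method also covers squared-loss SAGE, weighted context-free grammars, and tree ensembles under graphical models of bounded treewidth and domain size. The result is sharp in three ways: the exact value can have exponentially many digits when $\rho=2$, the exponent must be linear in $\rho$ under the Exponential Time Hypothesis, and signed parameters make the problem #P-hard with three states. For Interventional and Baseline SHAP, we reduce the number of operations needed to explain all features exactly from quadratic to quasi-linear in the sequence length.

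**Table 1.** Summary of results. There are $n$ features, and $r$ is the product of the sizes of the input automata. Operation counts assume a fixed alphabet.

| Variant | Model | Distribution | Previously | This paper |
|---|---|---|---|---|
| Base, Interv | WA | HMM, tensor train | exact, $O(n^2r^2)$ operations | exact, $\tilde O(nr^3)$ operations |
| Cond | WA, trees, linear | HMM of rank $\rho$ | PTIME for Markov chains; exact threshold NP-hard for $\rho=2$ | $b$ bits in time $(N+b)^{O(\rho)}$, tight under ETH |
| Cond | trees, linear | bounded treewidth and domains | exact threshold NP-hard | $b$ bits in PTIME |
| Cond | one feature | tensor train of size 3 | exact threshold NP-hard | $b$ bits #P-hard |
| All | weighted grammars | HMM (fixed rank for Cond) | — | PTIME ($b$ bits for Cond) |

SHAP (Lundberg and Lee, 2017) divides a prediction among the input features, and its cost depends on how absent features are filled in. Marzouk et al. (2025a) showed that the interventional and baseline rules give polynomial-time problems for weighted automata (WAs) under HMMs. Marzouk et al. (2025b) extended the interventional result to tensor trains and placed it in $\mathsf{NC}^2$. The best exact sequential bound we know for all $n$ Shapley values of a tensor-train game of width $r$ is $O(n^2r^2)$ (Heidari et al., 2026).

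Much less is known to be tractable for the conditional rule, which is the one that respects dependence between present and absent features. Marzouk and de la Higuera (2024) handle fully observed Markov chains. Van den Broeck et al. (2021, Theorem 8) show that comparing a Conditional SHAP value with a threshold is NP-hard under a two-class naive Bayes distribution, even when the model returns a single feature. Marzouk et al. (2025a) accordingly list this variant as hard under HMMs.

The obstacle is division. A conditional value is a ratio of two functions computed by WAs, and WAs are not closed under reciprocals. We show that nonnegative WAs of low rank are closed under reciprocals up to an exponentially small relative error, at polynomial cost.

**Our contributions.**

- *On the positive side,* Section 2 strengthens the main theorem of Marzouk et al. (2025a). Their problems are solved with quasi-linearly many operations in $n$. Conditional SHAP is solved to any precision $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$, for every fixed rank.
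- *On the negative side,* Section 3 shows that finite precision, the dependence on rank, and nonnegativity are each necessary.
- Section 4 reduces all three variants to a single inner product with an automaton. This extends them to weighted context-free grammars.

### Key Takeaways

1. **Rank governs the gap between the variants.** The number of hidden states and the alphabet may be arbitrarily large. We assume neither mixing nor a lower bound on probabilities.
2. **The guarantee is much stronger than sampling.** Sampling needs about $\varepsilon^{-2}$ draws for error $\varepsilon\|f\|_\infty$, which is exponential in the number of bits.
3. **Two directions proposed by Marzouk et al. (2025a) have positive answers.** One can allow richer distributions than HMMs, and one can compute squared-loss SAGE.

Complete proofs are in the appendix.

## 1 Background

Let $n\ge2$ and let $\Sigma$ be a finite alphabet. All parameters are fractions written in binary. The input length is $N$, with all $n$ layers of each automaton written out. To compute a number *to $b$ bits* is to output a rational within $2^{-b}$ of it. We put $y^\dagger=1/y$ for $y\ne0$ and $0^\dagger=0$. The notation $\tilde O$ hides powers of $\log n$.

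### 1.1 Model Types

A *WA* of size $m$ computes
$$f(z)=\alpha^\top F_{1,z_1}\cdots F_{n,z_n}\beta,\qquad z\in\Sigma^n,$$
with $m\times m$ matrices $F_{j,\sigma}$. The matrices may depend on the position, so this covers both classical WAs and tensor trains. We also consider decision trees, regression tree ensembles and linear regression models. Our constructions use a tree-shaped version of WAs, also known as tree tensor networks.

**Definition 1 ($\mathcal T$-automata).** Let $\mathcal T$ be a rooted tree with leaves $1,\dots,n$, in which each internal node has two children. A *$\mathcal T$-automaton* $A$ over an alphabet $\Gamma$ consists of:

- a dimension $k_u$ for each node $u$, with $k_{\rm root}=1$;
- a vector $a_j(\gamma)\in\mathbb Q^{k_j}$ for each leaf $j$ and each $\gamma\in\Gamma$;
- a bilinear map $B_u:\mathbb Q^{k_{u_1}}\times\mathbb Q^{k_{u_2}}\to\mathbb Q^{k_u}$ for each node $u$ with children $u_1,u_2$.

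For a labelling $p=(p_1,p_2)$ of the leaves below $u$, set $a_u(p)=B_u(a_{u_1}(p_1),a_{u_2}(p_2))$. The automaton computes $A(p)=a_{\rm root}(p)$. It is *nonnegative* if all its coefficients are.

WAs are the automata on the *comb* $(((1,2),3),\dots,n)$. Leaf 1 carries $\alpha^\top F_{1,\sigma}$, and the other leaves carry unit vectors $\mathbf e_\sigma$. The node above $1,\dots,j$ maps $(y,\mathbf e_\sigma)$ to $yF_{j,\sigma}$, followed by $\beta$ at the root. Conversely, a comb automaton becomes a WA after padding with zeros.

### 1.2 Distributions

**HMM distributions.** An *HMM* of size $k$ is a WA $P(z)=\alpha^\top H_{1,z_1}\cdots H_{n,z_n}\mathbf 1$ with nonnegative entries, where $\alpha$ sums to one and each $H_{j,\#}:=\sum_\sigma H_{j,\sigma}$ is row-stochastic. Its *rank* is
$$\rho=\max_{j\in[n],\,\sigma\in\Sigma}\operatorname{rank}H_{j,\sigma}.$$
With transition matrix $T$ and emission matrix $O$, one has $H_{j,\sigma}=\mathrm{Diag}(O[:,\sigma])\,T$. Hence $\rho$ is at most $k$, at most $\operatorname{rank}T$, and at most the largest number of states that can emit a common symbol. Markov chains have rank 1. Mixtures of $c$ Markov chains and naive Bayes models with $c$ classes have rank at most $c$.

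**Tensor-train distributions.** These are WAs that compute a probability distribution but may have negative entries.

**Graphical models.** Here $P$ is the marginal on the features of a normalized product of nonnegative factor tables. Latent variables are allowed. The input includes a tree decomposition in which the scope of each factor lies in some bag, and $\kappa$ denotes the largest number of assignments to a bag. Width $\tau$ and domains of size $q$ give $\kappa\le q^{\tau+1}$.

### 1.3 The Three Shapley Values

For a game $v:2^{[n]}\to\mathbb R$, put
$$\mathrm{Sh}_i(v)=\sum_{S\not\ni i}w(|S|)\,\big(v(S\cup\{i\})-v(S)\big),\qquad w(\ell)=\frac{\ell!\,(n-1-\ell)!}{n!}.$$
Equivalently, $\mathrm{Sh}_i(v)=\sum_SW_i(S)v(S)$, where $W_i(S)=w(|S|-1)$ if $i\in S$ and $W_i(S)=-w(|S|)$ otherwise. Note that $\sum_S|W_i(S)|=2$.

**Local Shapley values.** At an input $x$, Conditional and Interventional SHAP use the games
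$$v_C(x,S)=\mathbb E_{z\sim P}[f(z)\mid z_S=x_S],\qquad v_I(x,S)=\mathbb E_{z\sim P}[f(x_S;z_{\bar S})].$$
As in Van den Broeck et al. (2021), conditioning on a null event gives 0. Baseline SHAP is Interventional SHAP with $P$ a point mass.

**Global Shapley values.** For a population $Q$ and $V\in\{C,I\}$, let
$$\Phi_V(f,i,P,Q)=\mathbb E_{x\sim Q}\,\mathrm{Sh}_i(v_V(x,\cdot)).$$
A point mass is an HMM of size 1. This notation therefore includes all the local and global values of Marzouk et al. (2025a).

**SAGE.** Let $x\sim P$, and let $Y$ be a label of finite variance with $\mathbb E[Y\mid x]=g(x)$. The squared-loss *SAGE* values (Covert et al., 2020) are the Shapley values of $S\mapsto-\mathbb E\,(Y-v_C(x,S))^2$.

**Patterns.** A *pattern* is a word $p$ of length $n$ over $\Sigma_\#=\Sigma\cup\{\#\}$. It reveals the set $S(p)=\{j:p_j\ne\#\}$, and $L_p$ is the set of words that agree with $p$ on $S(p)$. We write $W_i(p)=W_i(S(p))$. For a function $h$ on $\Sigma^n$, we write $h[p]=\sum_{z\in L_p}h(z)$.

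## 2 Positive Complexity Results

### 2.1 Tractability for WAs

**Theorem 1.** *Let $f$ be a WA of size $m$, and let $P$ and $Q$ be HMMs of sizes $k$ and $k'$. Put $r=mkk'$.*

1. *The $n$ values $\Phi_I(f,i,P,Q)$ can be computed exactly in polynomial time, with $\tilde O\big(nr^2(r+|\Sigma|)\big)$ arithmetic operations in total. This covers local and global Interventional and Baseline SHAP. It also holds for tensor-train distributions.*
2. *If $P$ has rank $\rho$, then $\Phi_C(f,i,P,Q)$ can be computed to $b$ bits deterministically in time $(N+b)^{O(\rho)}$. So can the SAGE values, when $g$ is given as a WA. For $\rho=1$, both can be computed exactly in polynomial time.*

Part 1 contains Theorem 1 of Marzouk et al. (2025a). The case $\rho=1$ of part 2 contains the theorem of Marzouk and de la Higuera (2024). We now state the steps, which are proved in Appendix C.

**Interventional and Baseline SHAP.** Part 1 follows from the next two statements.

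**Lemma 1.** *The game $S\mapsto\mathbb E_{x\sim Q}\,v_I(x,S)$ is computed by a WA of size $r$ over $\{0,1\}$, which can be built with $O(n|\Sigma|r^2)$ operations.*

**Proposition 1.** *All Shapley values of a game given by a WA of size $r$ over $\{0,1\}$ can be computed in polynomial time, with $\tilde O(nr^3)$ operations.*

**Conditional SHAP in terms of operations on automata.** We begin with the standard operations.

**Proposition 2.** *The following can be computed in polynomial time from $\mathcal T$-automata on a common tree:*

- *an automaton for a linear combination of them, or for the pointwise product of two;*
- *an automaton for a letterwise substitution $p\mapsto\sum_zA(z)\prod_j\Lambda_j(p_j,z_j)$, given the matrices $\Lambda_j$;*
- *the total $\sum_zA(z)$.*

*An automaton for $W_i$ on any given tree can also be built in polynomial time.*

The map $h\mapsto h[\cdot]$ is a letterwise substitution. So the next formula needs only one new operation, the reciprocal.

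**Lemma 2.** *For all $f$, $P$ and $Q$,*
$$\Phi_C(f,i,P,Q)=\sum_{p\in\Sigma_\#^n}W_i(p)\,Q[p]\,(fP)[p]\,P[p]^\dagger.\tag{1}$$
*With $Q$ replaced by the function $(2g-f)P$, the right side is the SAGE value of feature $i$. In both cases, if $|R(p)-P[p]^\dagger|\le2^{-d}P[p]^\dagger$ for all $p$, then replacing $P[p]^\dagger$ by $R(p)$ changes the sum by at most $2^{1-d}\|f\|_\infty\|Q\|_1$.*

**Definition 2.** A $\mathcal T$-automaton is *$(s,\rho)$-thin* if, at each node $u$, all the vectors $a_u(p)$ lie in a union of $s$ linear subspaces of dimension at most $\rho$.

**Lemma 3.** *If $P$ is an HMM of rank $\rho$, then $P[\cdot]$ is computed by a nonnegative $(n|\Sigma|+1,\rho)$-thin comb automaton, which can be built in polynomial time.*

The central step is the following.

**Proposition 3 (division).** *Let $D$ be a nonnegative $(s,\rho)$-thin $\mathcal T$-automaton of bit length $N$, and let $d\ge1$. In time $(sNd)^{O(\rho)}$ one can build a $\mathcal T$-automaton $R$ such that*
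$$(1-2^{-d})\,D(p)^\dagger\le R(p)\le D(p)^\dagger\qquad\text{for all }p.$$
*The subspaces need not be given. If $\rho=1$, one can obtain $R=D^\dagger$ in time $(sN)^{O(1)}$.*

The proof first rounds the vectors $a_u(p)$ to get a deterministic automaton $U$ with $D\le U\le2D$. Finer rounding would cost a power of $1/\varepsilon$, so we stop at this constant accuracy and correct $U$ by a geometric series in $1-D/U$. The series needs the exact powers $D^e$ for $e<d$. Thinness keeps both $U$ and these powers small.

Part 2 of Theorem 1 follows by inserting $R$ into (1).

### 2.2 Tractability for Other ML Models

**Theorem 2.** *Let $f$ and $g$ be decision trees, regression tree ensembles or linear regression models. Local Conditional SHAP and SAGE can be computed to $b$ bits:*

1. *in time $(N+b)^{O(\rho)}$ under an HMM of rank $\rho$ that reads the features in any given order;*
2. *in time $(N+b+\kappa)^{O(\kappa)}$ under a graphical model.*

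The proof is in Appendix D.

**Corollary 1.** *Conditional SHAP of a regression tree ensemble is computable to $b$ bits in time polynomial in $N+b$ under naive Bayes models with a fixed number of classes, and under Bayesian networks of fixed treewidth and domain size.*

These classes appear in Theorem 8 and Corollary 9 of Van den Broeck et al. (2021). Those statements concern exact comparison with a threshold, which a $b$-bit approximation does not decide. By Corollary 1, unless P = NP, such hardness requires either gaps smaller than $2^{-\mathrm{poly}(N)}$ or succinctly specified probabilities. The latter arise, for example, when binary integers are used as log-odds.

## 3 Negative Complexity Results

All results in this section concern local Conditional SHAP with binary features $z_0,\dots,z_n$ and the model $f(z)=z_0$. They are proved in Appendix E.

### 3.1 When Exact Output is Too Long

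**Theorem 3.** *For every $n$ there is a two-class naive Bayes instance of length $n^{O(1)}$ whose Conditional SHAP value, in lowest terms, has a denominator of $\Omega(2^n)$ bits.*

Thus, unconditionally, the exact fraction can be output in polynomial time for rank 1 and cannot be for rank 2.

### 3.2 When Conditional SHAP is Hard

**Theorem 4.**

1. *Assume the Exponential Time Hypothesis (ETH). There is $c>0$ such that, for every sufficiently large $k$, Conditional SHAP under $k$-class naive Bayes models cannot be computed to $b$ bits in time $O((N+b)^{ck})$.*
2. *Computing Conditional SHAP to $b$ bits, with $b$ in unary, is #P-hard under tensor-train distributions of size 3.*

Part 1 matches the exponent of Theorem 1 up to a constant factor. Part 2 shows that the passage from HMMs to tensor trains, which is harmless for Interventional SHAP, fails for Conditional SHAP.

## 4 Generalized Complexity Relations of SHAP Variants

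Our constructions can be separated from the model being explained. The proofs are in Appendix F.

**Proposition 4.** *Let $P$ and $Q$ be distributions given as $\mathcal T$-automata, and let $i\in[n]$.*

1. *In polynomial time one can build a $\mathcal T$-automaton $K_I$ such that $\Phi_I(f,i,P,Q)=\sum_zK_I(z)f(z)$ for every function $f$.*
2. *If $P[\cdot]$ is given by a nonnegative $(s,\rho)$-thin $\mathcal T$-automaton, then in time $(sNd)^{O(\rho)}$ one can build $K_C$ such that $|\Phi_C(f,i,P,Q)-\sum_zK_C(z)f(z)|\le2^{1-d}\|f\|_\infty$ for every $f$.*
3. *For every $f$, $\Phi_I(f,i,P,P)=\Phi_C(f,i,P,P)=0$.*

Part 3 is elementary, and we claim no novelty for it. It explains why we allow $Q\ne P$ and treat SAGE.

A *weighted context-free grammar* in Chomsky normal form maps a word to the sum, over its parse trees, of the product of the rule weights.

**Corollary 2.** *For weighted context-free grammars under HMMs, local and global Interventional and Baseline SHAP are computable exactly in polynomial time. Conditional SHAP is computable to $b$ bits in time $(N+b)^{O(\rho)}$.*

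This does not follow by converting the grammar to a WA. Binary palindromes have an unambiguous grammar of constant size. For even $n$, a WA for them needs size $2^{n/2}$, since the matrix indexed by the two halves of the word is a permutation matrix.

## Conclusion

Under HMMs of fixed rank, all three SHAP variants of a weighted automaton can be computed in time polynomial in the input length and the number of requested bits. For the conditional variant, the restrictions on precision, rank and sign cannot be removed. The other two variants need no such restrictions, and their arithmetic cost is quasi-linear in the number of features.

# Appendix

## A Limitations and Future Work

We have not optimized the constant in the exponent $O(\rho)$, and we do not claim that the conditional algorithm is practical. It does not decide whether a value is exactly zero. The quasi-linear bound counts arithmetic operations. It improves on $O(n^2r^2)$ only when $n$ exceeds $r$ by polylogarithmic factors, and we do not know whether $\tilde O(nr^2)$ is possible.

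## B Extended Related Work

**Exact Shapley values.** Patterns, the Kronecker construction behind Lemma 1, and the counting automaton for Shapley weights follow Marzouk and de la Higuera (2024) and Marzouk et al. (2025a,b). Proposition 1 starts from the integral of Owen (1972). Heidari and Rabusseau (2026), Heidari et al. (2026) and Mohammadi et al. (2026) evaluate that integral by interpolation or quadrature. We instead use a product tree with a transposed downward pass, a standard device in computer algebra (Bostan et al., 2003). Sarpe et al. (2026) use trees of fast polynomial products for scalar generating functions of voting games.

**Approximate division.** Rounding the states of a dynamic program goes back to Ibarra and Kim (1975). Related compression methods estimate total variation distance (Feng et al., 2024; Bhattacharyya et al., 2026), and the latter work also keeps representative partial assignments along a tree. These methods take time polynomial in $1/\varepsilon$. Correcting a rough reciprocal by a geometric series is classical for numbers (see Beame et al., 1986). Choosing a basis of words is classical for WAs (Berstel and Reutenauer, 1988). Xiao et al. (2025) study low-rank entrywise inverses of tensors arising from structured matrices, and compute them by Newton iteration. To our knowledge, Proposition 3 and its consequences for SHAP are new.

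**Hardness.** Explaining a single feature under a naive Bayes distribution is the setup of Van den Broeck et al. (2021). Appendix E starts from it.

## C The Tractability of SHAP for WAs: Proofs of Intermediary Results

### C.1 Bit lengths

Consider a $\mathcal T$-automaton of bit length $N$. Each entry of $a_u(p)$ is a sum of distinct products of its coefficients, and no coefficient occurs twice in a product. The entry is therefore an integer multiple of $1/\Delta$, where $\Delta\le2^N$ is the product of all denominators. Its absolute value is at most $\prod_c(1+|c|)\le2^N$, with $c$ ranging over the coefficients.

Hence every entry has $O(N)$ bits, and every nonzero entry has absolute value in $[2^{-N},2^N]$. The same argument gives $\|f\|_\infty\le2^N$ for a WA.

### C.2 Proof of Lemma 1

Let $H_{j,\sigma}$ and $H'_{j,\sigma}$ be the matrices of $P$ and $Q$. The game is $\sum_{x,z}f(x_S;z_{\bar S})P(z)Q(x)$. By the mixed-product property of the Kronecker product, this sum factors over positions. Position $j$ contributes
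$$G_{j,1}=\sum_\sigma F_{j,\sigma}\otimes H_{j,\#}\otimes H'_{j,\sigma}\ \text{ if }j\in S,\qquad G_{j,0}=\sum_\sigma F_{j,\sigma}\otimes H_{j,\sigma}\otimes H'_{j,\#}\ \text{ if }j\notin S.$$
The initial and final vectors are the Kronecker products of those of $f$, $P$ and $Q$. Each matrix costs $O(|\Sigma|r^2)$ operations. Nonnegativity was not used. ∎

### C.3 Proof of Proposition 1

Let the WA have matrices $G_{j,0},G_{j,1}$ and end vectors $\alpha,\beta$. Put $M_j(t)=(1-t)G_{j,0}+tG_{j,1}$. For an interval $I\subseteq[n]$, let $M_I$, $M_{<I}$ and $M_{>I}$ be the ordered products of the $M_j$ inside, before and after $I$. Define
$$\mu_{I,e}=\int_0^1t^e\,M_{>I}(t)\,\beta\alpha^\top M_{<I}(t)\,dt,\qquad0\le e<|I|.$$
Since $w(\ell)=\int_0^1t^\ell(1-t)^{n-1-\ell}dt$, expanding the products gives
$$\mathrm{Sh}_i=\int_0^1\alpha^\top M_{<\{i\}}(G_{i,1}-G_{i,0})M_{>\{i\}}\beta\,dt=\operatorname{tr}\big((G_{i,1}-G_{i,0})\,\mu_{\{i\},0}\big).$$

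Split $[n]$ recursively into halves, and compute every $M_I$ from the bottom up. It has degree at most $|I|$. Write $M_I[h]$ for its coefficient of $t^h$.

Next compute the $\mu_{I,e}$ from the top down, starting with $\mu_{[n],e}=\beta\alpha^\top/(e+1)$. If $I$ has left half $J$ and right half $K$, then $M_{>J}=M_KM_{>I}$ and $M_{<K}=M_{<I}M_J$. Therefore
$$\mu_{J,e}=\sum_{h=0}^{|K|}M_K[h]\,\mu_{I,e+h},\qquad\mu_{K,e}=\sum_{h=0}^{|J|}\mu_{I,e+h}\,M_J[h].$$
All indices $e+h$ are less than $|I|$. The first sum is the coefficient of $y^{e+|K|}$ in
$$\Big(\sum_hM_K[h]\,y^{|K|-h}\Big)\Big(\sum_l\mu_{I,l}\,y^l\Big),$$
and the second is obtained in the same way.

Each interval thus needs $O(r^3)$ products of scalar polynomials of degree at most $|I|$. A product of degree $\ell$ takes $O(\ell\log\ell\log\log\ell)$ operations (Cantor and Kaltofen, 1991). Summing over the $O(\log n)$ levels gives $\tilde O(nr^3)$.

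Every stored number is a coefficient of a product of at most $n$ matrices $M_j$, or one of the integrals above. These have polynomial bit length, so the time is polynomial. ∎

### C.4 Proof of Proposition 2

For a linear combination, take direct sums at the non-root nodes and combine the outputs at the root. For a product, take tensor products at every node. For a substitution, replace $a_j(\gamma)$ by $\sum_\sigma\Lambda_j(\gamma,\sigma)a_j(\sigma)$. This is correct because the output is linear in each leaf vector. The total is a substitution into a one-letter alphabet, and C.1 bounds the numbers that arise in evaluating it.

For $W_i$, let each non-root node carry a unit vector that records the number of coalition members below it and whether $i$ is one of them. This needs dimension at most $2(n+1)$. The root outputs the corresponding weight. ∎

### C.5 Proof of Lemma 2

Fix $S$. The sets $L_p$ with $S(p)=S$ partition $\Sigma^n$, and $v_C(x,S)=(fP)[p]\,P[p]^\dagger$ for $x\in L_p$. Averaging over $x\sim Q$ and summing against $W_i$ gives (1).

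For SAGE, the same partition gives
$$\mathbb E[Yv_C(x,S)]=\sum_{S(p)=S}(gP)[p]\,(fP)[p]\,P[p]^\dagger,\qquad\mathbb E[v_C(x,S)^2]=\sum_{S(p)=S}(fP)[p]^2\,P[p]^\dagger.$$
The SAGE game is twice the first sum, minus the second, minus the constant $\mathbb EY^2$. A constant has zero Shapley values, so the second claim follows.

Finally, $|(fP)[p]|\le\|f\|_\infty P[p]$. The error is therefore at most $2^{-d}\|f\|_\infty\sum_p|W_i(p)|\,|Q[p]|$. For each $S$ we have $\sum_{S(p)=S}|Q[p]|\le\|Q\|_1$, and $\sum_S|W_i(S)|=2$. ∎

### C.6 Proof of Lemma 3

We have $P[p]=\alpha^\top H_{1,p_1}\cdots H_{n,p_n}\mathbf 1$, which is a nonnegative WA over $\Sigma_\#$. View it as a comb automaton. Each leaf carries at most $|\Sigma|+1$ vectors, and the root has dimension 1.

Any other node carries a vector $\alpha^\top H_{1,p_1}\cdots H_{j,p_j}$. The pattern $\#^j$ accounts for one such vector. For any other pattern, let $l\le j$ be its last revealed position and let $\sigma=p_l$. The vector then lies in the row space of $H_{l,\sigma}H_{l+1,\#}\cdots H_{j,\#}$, which has dimension at most $\rho$. There are at most $n|\Sigma|$ pairs $(l,\sigma)$. ∎

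### C.7 Proof of Proposition 3

If $\sum_pD(p)=0$, output the zero automaton. Otherwise proceed in three steps.

**Step 1: a deterministic estimate.** Let $\theta=1+1/(4n)$, so that $\theta^{4n}\ge2$ and $\theta^n<4/3$. The *signature* of a nonnegative vector $y$ records which coordinates are zero, and records $\lfloor\log_\theta y_l\rfloor$ for the others.

We first count signatures. By C.1, the signature of $y=a_u(p)$ is determined by the signs of the affine functions $y_l$ and $y_l-\theta^e$, for $l\le k_u$ and integers $|e|\le4nN$. There are $J=N^{O(1)}$ such functions, and their signs are computable in polynomial time.

On an affine space of dimension $\rho$, any $J$ affine functions have at most $(2J+1)^\rho$ sign vectors. To see this, let $\nu(J,\rho)$ be the maximum. Sign classes are convex. So a new nonconstant function can split a class only if the class meets its zero hyperplane, and it splits the class into at most three parts. Thus $\nu(J,\rho)\le\nu(J-1,\rho)+2\nu(J-1,\rho-1)$, and the bound follows by induction from $\nu(0,\rho)=\nu(J,0)=1$. By thinness, at most $sN^{O(\rho)}$ signatures occur at any node.

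Now build sets $E_u$ of labellings from the bottom up. At a leaf, take $E_j=\Gamma$. At an internal node, compute $a_u(q)$ for all $q\in E_{u_1}\times E_{u_2}$, and keep one $q$ for each signature that occurs. The kept objects are actual labellings, so both C.1 and the signature count apply to them. This takes time $(sN)^{O(\rho)}$.

Define $\operatorname{rep}_j(\gamma)=\gamma$ at leaves. At an internal node, let $\operatorname{rep}_u(p_1,p_2)$ be the member of $E_u$ whose vector has the same signature as that of $(\operatorname{rep}_{u_1}(p_1),\operatorname{rep}_{u_2}(p_2))$. If the subtree at $u$ has $h$ internal nodes, then coordinatewise
$$\theta^{-h}a_u(p)\le a_u(\operatorname{rep}_u(p))\le\theta^ha_u(p).$$
This follows by induction. Since $B_u$ is bilinear with nonnegative coefficients, the factors of the two children multiply. Passing to a vector of the same signature costs one more factor $\theta$.

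Set $U(p)=\frac43D(\operatorname{rep}_{\rm root}(p))$. At the root $h=n-1$, so
$$D(p)\le U(p)\le\tfrac{16}9D(p)\le2D(p).\tag2$$
Every power of $U^\dagger$ is computed by a $\mathcal T$-automaton with dimensions at most $|E_u|$. A non-root node carries the unit vector indexed by $\operatorname{rep}_u(p)$, and the root outputs the required number.

**Step 2: exact powers of $D$.** Fix $1\le e<d$, and let $V_u$ be the span of all tensors $a_u(p)^{\otimes e}$. Suppose $y$ ranges over a subspace of dimension at most $\rho$. Expanding $y$ in a basis shows that $y^{\otimes e}$ lies in the span of at most $(e+1)^\rho$ fixed tensors, one for each monomial of degree $e$. Hence $\dim V_u\le s(e+1)^\rho$.

The tensor power $B_u^{\otimes e}$ is bilinear and sends $(y_1^{\otimes e},y_2^{\otimes e})$ to $B_u(y_1,y_2)^{\otimes e}$. Consequently, if sets of labellings $E'_{u_1}$ and $E'_{u_2}$ give bases of $V_{u_1}$ and $V_{u_2}$, then the tensors of the candidates in $E'_{u_1}\times E'_{u_2}$ span $V_u$. At a leaf, the candidates are the letters.

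Working upward, select a basis $E'_u$ among the candidates, and express every candidate in that basis. Use these coordinates as the leaf vectors and bilinear maps of a new automaton. At the root, send the pair $(q_1,q_2)$ to the number $D(q_1,q_2)^e$. By induction, the new automaton carries the coordinates of $a_u(p)^{\otimes e}$ at every non-root node. It therefore computes $D^e$.

The tensors are never written out. Independence can be tested, and coordinates found, from Gram matrices with entries
$$\langle a_u(q)^{\otimes e},a_u(q')^{\otimes e}\rangle=\langle a_u(q),a_u(q')\rangle^e.$$
These entries are computed directly from $D$ and have $O(eN)$ bits, so bit lengths do not accumulate along the tree. Exact Gaussian elimination completes this step in time $(sNd)^{O(\rho)}$.

**Step 3: correction.** Use Proposition 2 to build
$$R=\sum_{e=0}^{d-1}(-1)^e\binom d{e+1}D^e\,(U^\dagger)^{e+1},$$
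where $D^0=1$. If $D(p)=0$, then $U(p)=0$ by (2), and so $R(p)=0$. Otherwise the binomial theorem gives
$$R(p)D(p)=1-\Big(1-\frac{D(p)}{U(p)}\Big)^d.$$
By (2), the right side lies in $[1-2^{-d},1]$. The total time is $(sNd)^{O(\rho)}$.

**The case $\rho=1$.** Work upward as before, keeping one candidate for each line spanned by a nonzero candidate vector. At most $s$ are kept at each node. By induction, each $a_u(p)$ is either zero or $\lambda a_u(q)$ for a unique kept $q$ and some $\lambda\ne0$. We build an automaton that carries $0$ in the first case and $\lambda^{-1}\mathbf e_q$ in the second.

This requirement defines the leaf vectors. At a non-root internal node, send $(\mathbf e_{q_1},\mathbf e_{q_2})$ to $\mu^{-1}\mathbf e_q$ if $a_u(q_1,q_2)=\mu a_u(q)\ne0$, and to $0$ if $a_u(q_1,q_2)=0$. The scalars multiply, so the requirement is preserved. At the root, send the pair to $D(q_1,q_2)^\dagger$. The result computes $D^\dagger$. ∎

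### C.8 Proof of Theorem 1

Part 1 follows from Lemma 1, Proposition 1 and the linearity of $\mathrm{Sh}_i$.

For part 2, apply Proposition 3 to the automaton of Lemma 3, with $d=b+2N+3$. Evaluate (1) with $R$ in place of $P[\cdot]^\dagger$. This takes a constant number of applications of Proposition 2, so the time is $(N+b)^{O(\rho)}$.

We have $\|f\|_\infty\le2^N$. Also $\|Q\|_1=1$ for SHAP, and $\|(2g-f)P\|_1\le3\cdot2^N$ for SAGE. By Lemma 2, the error is at most $2^{-b}$. For $\rho=1$, use the exact reciprocal instead. ∎

## D From Sequential to Non-Sequential Models: Proof of Theorem 2

A product of one-variable functions is a $\mathcal T$-automaton of dimension 1 on every tree $\mathcal T$. A tree ensemble is a sum of such products, one for each of its leaves. A linear model is a sum of at most $n+1$ of them. So these models have polynomial-size automata on every tree. Taking the comb in the order read by the HMM proves part 1.

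For part 2, we express sum-product message passing as an automaton. Root the tree decomposition, and assign each factor to a bag containing its scope. For each feature $j$, attach a new leaf to a bag containing $j$. On the letter $\sigma$, this leaf sends the indicator of $z_j=\sigma$, as a vector indexed by the values of $z_j$.

Each bag multiplies its factors and incoming messages one at a time, as vectors indexed by its assignments. It then sums out the variables absent from its parent. The root sums out all its variables and divides by the normalizing constant. This computes $P(z)$ by nonnegative linear and bilinear maps on spaces of dimension at most $\kappa$.

Messages from subtrees without feature leaves are constants, and we absorb them into the adjacent maps. We then compose each remaining one-argument map with a neighbouring map. The result is a nonnegative $\mathcal T$-automaton with all dimensions at most $\kappa$, built in time $(N+\kappa)^{O(1)}$.

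Setting $a_j(\#)=\sum_\sigma a_j(\sigma)$ gives a nonnegative $(1,\kappa)$-thin automaton for $P[\cdot]$. Express $f$, $g$ and the point mass at $x$ on the same tree, and conclude as in C.8. ∎

## E Proofs of the Negative Results

There are now $n+1$ features, so $w(\ell)=\ell!(n-\ell)!/(n+1)!$. Each weight is at least $w_*:=1/((n+1)2^n)$, and $\sum_{S\subseteq[n]}w(|S|)=1$. Take $f(z)=z_0$ and $x=(1,\dots,1)$. Whenever $P(x)>0$, the Conditional SHAP value of feature 0 is
$$\phi=\sum_{S\subseteq[n]}w(|S|)\,h(S),\qquad h(S)=P(z_0=0\mid z_S=\mathbf 1).\tag3$$

Given positive rationals $\pi_c$ and $r_{c,j}$ for $1\le c<k$ and $j\in[n]$, put $\pi_0=r_{0,j}=1$. Define a naive Bayes model with classes $0,\dots,k-1$ as follows. The prior is proportional to $\pi_c$. Feature 0 equals 0 exactly in class 0. Feature $j$ equals 1 in class $c$ with probability $r_{c,j}/(2\max_{c'}r_{c',j})$. Then $P(x)>0$, and Bayes' rule gives
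$$h(S)=\Big(1+\sum_{c=1}^{k-1}\pi_c\prod_{j\in S}r_{c,j}\Big)^{-1}.\tag4$$

### E.1 Proof of Theorem 3

Take $k=2$, and let $r_{1,j}$ be the $j$-th prime. The products $m_S=\prod_{j\in S}r_{1,j}$ are distinct integers in $[1,M]$, where $M=m_{[n]}$ satisfies $n+1\le M\le2^{O(n\log n)}$. Let $\pi_1=1/a$ for an integer $a\in[1,M^2]$. The instance has polynomial length, and
$$\phi=\sum_Sw(|S|)\,\frac a{a+m_S}.$$

Choose $a$ uniformly at random. For each $S$, the range of $a+m_S$ contains every integer in $(M,M^2]$. By the prime number theorem, that interval contains at least $cM^2/\log_2M$ primes, for an absolute constant $c>0$. So for some $a$, at least $c2^n/\log_2M$ of the numbers $a+m_S$ are primes greater than $M$.

Let $q=a+m_S$ be such a prime. It divides no other $a+m_{S'}$, because $0<|m_S-m_{S'}|<q$. It divides neither $a$ nor $(n+1)!$. Hence exactly one term of $\phi$ has negative $q$-adic valuation, and $q$ divides the reduced denominator of $\phi$. That denominator is therefore at least $M^{c2^n/\log_2M}=2^{c2^n}$. ∎

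### E.2 Proof of Theorem 4, part 1

In 1-in-3-SAT, one asks for an assignment that makes exactly one literal true in each three-literal clause. Under ETH, there is $\delta>0$ such that instances with $L$ clauses cannot be decided in time $O(2^{\delta L})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT (Schaefer, 1978).

Take an instance with $n\le3L$ variables, and identify assignments with sets $S\subseteq[n]$. Fix $k\ge4$, and split the clauses into $k-2$ groups of size at most $\lceil L/(k-2)\rceil$. Let $t_{c,l}(S)\in\{0,1,2,3\}$ count the true literals in the $l$-th clause of group $c$. Define
$$\lambda_c(S)=\sum_l4^l\,(t_{c,l}(S)-1)\quad(1\le c\le k-2),\qquad\lambda_{k-1}=-\sum_{c=1}^{k-2}\lambda_c.$$
These are affine functions of the indicator vector of $S$, with integer coefficients. By uniqueness of base-4 expansions, they all vanish exactly when $S$ is a solution. They sum to zero, so otherwise one of them is at least 1.

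Put $b=\lceil\log_2(4k/w_*)\rceil=O(L)$. Since $\lambda_c$ is affine, we can choose powers of two $\pi_c$ and $r_{c,j}$ with
$$\pi_c\prod_{j\in S}r_{c,j}=2^{b\lambda_c(S)}\qquad\text{for all }S.$$
By (4), $h(S)=1/k$ at solutions and $h(S)\le2^{-b}$ elsewhere. By (3), $\phi\ge w_*/k\ge4\cdot2^{-b}$ if a solution exists, and $\phi\le2^{-b}$ otherwise. So $b$ bits of $\phi$ decide the instance.

The SHAP instance has length $N\le L^{O(1)}4^{L/(k-2)}$ and is built in time $L^{O(1)}2^{O(L/k)}$. An algorithm with exponent $ck$ would solve it in time $L^{O(k)}2^{4cL}$. For $c=\delta/5$ and any sufficiently large fixed $k$, the total time is $O(2^{\delta L})$, contradicting ETH. ∎

### E.3 Proof of Theorem 4, part 2

Counting perfect matchings is #P-hard (Valiant, 1979). Take a graph with vertices $1,\dots,2t$ and $n\ge t$ edges.

**Encoding matchings by rotations.** Let $q_a$ be the $a$-th prime congruent to 1 modulo 4, and factor it as $q_a=g_a\bar g_a$ in the Gaussian integers. These primes have polynomial magnitude, so they can be found and factored by trial. The numbers $\zeta_a=g_a/\bar g_a=g_a^2/q_a$ have modulus 1. They are multiplicatively independent by unique factorization.

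For the $j$-th edge $\{a,a'\}$, put $\omega_j=\zeta_a\zeta_{a'}$. Also put
$$\omega_0=\prod_a\zeta_a^{-1},\qquad\xi_S=\omega_0\prod_{j\in S}\omega_j.$$
Then $\xi_S=1$ exactly when $S$ is a perfect matching. With $\Delta=\prod_aq_a^n$, each $\Delta\xi_S$ is a Gaussian integer. Hence $1-\operatorname{Re}\xi_S\ge1/\Delta$ whenever $\xi_S\ne1$.

**The distribution.** Set $\delta=w_*/(8\Delta)$ and $\eta=\delta/(8n)$. For $z\in\{0,1\}^n$, let
$$B(z)=\prod_j\eta^{z_j}(1-\eta)^{1-z_j},\qquad C(z)=\omega_0\prod_j(\eta\omega_j)^{z_j}(1-\eta\omega_j)^{1-z_j}.$$
Then $\sum_zB(z)=1$ and $\sum_zC(z)=\omega_0$. Moreover,
$$|C(z)|\le\Big(\frac{1+\eta}{1-\eta}\Big)^nB(z)\le\exp(3n\eta)\,B(z)\le(1+\delta)B(z).$$
With $Z=1+2\delta-\operatorname{Re}\omega_0$, the formulas
$$P(0,z)=\frac{\delta B(z)}Z,\qquad P(1,z)=\frac{(1+\delta)B(z)-\operatorname{Re}C(z)}Z$$
therefore define a probability distribution. It satisfies $P(x)\ge\delta\eta^n/Z>0$.

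This distribution is a WA of size 3. After reading $z_0=0$ its state is $(\delta,0,0)$, and after reading $z_0=1$ it is $(1+\delta,\operatorname{Re}\omega_0,\operatorname{Im}\omega_0)$. Each later letter multiplies the first coordinate by its factor in $B$. It multiplies the other two, viewed as one complex number, by its factor in $C$. The final vector is $(1,-1,0)^\top/Z$. All entries are rationals of polynomial length.

**Recovering the count.** Summing over all $z$ with $z_S=\mathbf 1$ turns $B$ into $\eta^{|S|}$ and $C$ into $\eta^{|S|}\xi_S$. Thus
$$h(S)=\frac\delta{1+2\delta-\operatorname{Re}\xi_S}.$$
This equals $1/2$ at perfect matchings and is at most $\delta\Delta=w_*/8$ elsewhere. Every perfect matching has $t$ edges. If there are $X$ of them, then (3) gives
$$0\le\phi-\tfrac12w(t)X\le w_*/8.$$
Given $\tilde\phi$ within $w_*/16$ of $\phi$, the integer nearest to $2\tilde\phi/w(t)$ is $X$. This requires only $b=O(n)$ bits. ∎

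## F Generalized Complexity Relations: Proofs

**Proof of Proposition 4.** For part 1, let $y|_S$ be the pattern that reveals $y$ on $S$. For independent $x\sim Q$ and $z\sim P$, the word $(x_S;z_{\bar S})$ equals $y$ with probability $Q[y|_S]\,P[y|_{\bar S}]$. So we may take
$$K_I(y)=\sum_SW_i(S)\,Q[y|_S]\,P[y|_{\bar S}].$$
Over the alphabet $\Sigma\times\{0,1\}$, the three factors are letterwise substitutions of $W_i$, $Q$ and $P$. Summing over $S$ is another substitution, so Proposition 2 applies.

For part 2, take $R$ from Proposition 3 and use Proposition 2 to build
$$K_C(z)=P(z)\sum_{p:\,z\in L_p}W_i(p)\,Q[p]\,R(p).$$
Exchanging the sums shows that $\sum_zK_C(z)f(z)$ is (1) with $R$ in place of $P[\cdot]^\dagger$. Lemma 2 bounds the error.

For part 3, the game $S\mapsto\mathbb E_{x\sim P}v_C(x,S)$ is the constant $\mathbb E_Pf$. The game $V(S)=\mathbb E_{x\sim P}v_I(x,S)$ satisfies $V(S)=V(\bar S)$, because $x$ and $z$ are exchangeable. The involution $S\mapsto[n]\setminus(S\cup\{i\})$ then preserves $w(|S|)$ and negates $V(S\cup\{i\})-V(S)$. So both games have zero Shapley values. ∎

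**Proof of Corollary 2.** On the comb, each automaton from Proposition 4 is a WA $K(z)=\alpha^\top K_{1,z_1}\cdots K_{n,z_n}\beta$. We use the weighted form of the construction of Bar-Hillel et al. (1961). For a nonterminal $X$ and $j<l$, define
$$M^X_{j,j}=\sum_\sigma\operatorname{wt}(X\to\sigma)K_{j,\sigma},\qquad M^X_{j,l}=\sum_{X\to YZ}\operatorname{wt}(X\to YZ)\sum_{h=j}^{l-1}M^Y_{j,h}M^Z_{h+1,l}.$$
By induction, $M^X_{j,l}$ is the sum over words $z_j\cdots z_l$ of their weight from $X$ times $K_{j,z_j}\cdots K_{l,z_l}$. Hence $\sum_zK(z)f(z)=\alpha^\top M^{\rm start}_{1,n}\beta$.

Each matrix entry is a sum of at most exponentially many products of at most $3n$ parameters. Clearing a common denominator shows that its bit length is polynomial in the lengths of the grammar and of $K$. Likewise $\|f\|_\infty\le2^{N^{O(1)}}$, so $d=b+N^{O(1)}$ suffices in the conditional case. ∎
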